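\documentclass[9pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{defn}{Definition}
\newtheorem{notn}{Notation}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\bs}{\beta^\star}

\title{Universal Data Smashing at the\\ Optimal Annihilation Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data smashing, introduced by Chattopadhyay and Lipson, compares two symbol streams by producing a third from the group difference of their hidden probabilistic automata. The original guarantee loses a factor exponential in the number of states, and the fraction of data retained is exponentially small in the alphabet size. The original inversion step also fails for sources with memory. Here we determine what is achievable. We give one algorithm that realizes inverses, sums and differences of arbitrary unknown automata with positive symbol probabilities, with no bound on the number of states and no synchronization. The entire future of its output converges in total variation to that of a true sample path of the target model. Its efficiency is an explicit ratio of Fisher informations, and for almost all sources no algorithm does better, even one that is told the hidden graphs. For white noise inputs the efficiency is $1/2$ over every alphabet, against $(m-1)!/m^m$ for the original circuit on $m$ symbols. We also prove that the initial transient cannot be removed: an algorithm that turns every pair of identical Markov sources into exact white noise cannot reveal a difference between any two of them.
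\end{abstract}

\section{Motivation \& Contribution}\label{sec-mot}

Can we subtract one unknown stochastic source from another, given only a sample path of each? Probabilistic finite state automata (PFSA) with positive symbol probabilities carry an Abelian group law, whose zero $W$ generates flat white noise (FWN)~\cite{CWR}. The main result of Chattopadhyay and Lipson~\cite{CL}, their \emph{information annihilation principle}, is that this algebra can be carried out on streams. Two sources then coincide exactly when the difference of their streams is noise.

Over an alphabet of $m$ symbols, they make three quantitative assertions. Stream inversion yields the limiting word frequencies of the inverse model $-G$. Stream summation preserves the deviation of $G_1+G_2$ from $W$ up to a factor $m^N+m^{N-1}$, where $N$ is the number of states of the sum. Finally, the fraction of data that survives self-annihilation, called the \emph{annihilation efficiency}, is
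\begin{equation}\label{eq-old}
\beta_{\rm CL}=(m-1)!\prod_\sigma p_\sigma\le \frac{(m-1)!}{m^m},
\end{equation}
where $p$ is the vector of symbol frequencies.

The last two assertions involve exponential losses, and the first is incorrect for sources with memory (See Example~\ref{ex-fail}). We replace all three by a sharp result. Call a stream an \emph{eventual realization} of a model if, as $t\to\infty$, its whole infinite future after time $t$ becomes indistinguishable in total variation from that of a true sample path. This is much stronger than having the right word frequencies. We prove the following.

\begin{enumerate}
\item \emph{Correctness} (Proposition~\ref{prop-main}). One algorithm turns independent streams from any unknown PFSAs $G_1,\dots,G_r$ into an eventual realization of $a_1G_1+\dots+a_rG_r$. From $n$ symbols of each input it writes $\bs n+O(n^{7/8})$ symbols, with $\bs>0$ given in Definition~\ref{def-beta}. The deviation from FWN is preserved exactly (Corollary~\ref{cor-ann}).

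\item \emph{Optimality} (Proposition~\ref{prop-opt}). For every choice of hidden graphs and almost all symbol probabilities, no algorithm produces an eventual realization with efficiency above $\bs$.

\item \emph{Necessity of the transient} (Proposition~\ref{prop-nogo}). For an algorithm that separates distinct sources, ``eventual'' cannot be replaced by ``exact'', and the transient has no bound uniform in the source. Nor can PFSAs be replaced by all stationary ergodic sources.
\end{enumerate}

Section~\ref{sec-key} explains the idea and its relation to earlier work. Sections~\ref{sec-pfsa} and~\ref{sec-alg} set up the models and their algebra. The three results are proved in Sections~\ref{sec-corr}, \ref{sec-opt} and~\ref{sec-nogo}, and Section~\ref{sec-conc} concludes.

\section{Key Insight: Passing On the Sampling Error}\label{sec-key}

A natural attempt is to fit a model to each input and simulate the difference of the fitted models. If the output is about as long as the input, it then carries two errors of the same order: the error of the fit, and its own sampling error. A true sample path carries only the second.

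We instead let the sampling error of the inputs serve as \emph{part of} the sampling error of the output. We push the observed frequencies through the group law, add only the missing amount of noise, and write a block with the resulting counts. This is possible as long as the covariance inherited from the inputs is dominated by the covariance that the output ought to have. The latter shrinks as the block grows, and the point where domination fails determines $\bs$.

The algorithm works in epochs of growing length, and identifies the hidden graphs afresh from a short pilot segment in each. The errors of the epochs are summable, which yields a guarantee for the infinite stream.

\subsection{Contrast with the State of the Art}

The group law is due to Chattopadhyay, Wen and Ray~\cite{CWR}, who annihilate a stream against a \emph{known} model. Real multiples appear in~\cite{C18}. The successor method of Huang and Chattopadhyay~\cite{HC} compares streams through likelihoods, and does not realize the group operations. From~\cite{CL} we take the problem and the measure of deviation from FWN. We use none of its correctness propositions, for the following reason.

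\begin{example}[Inversion by Erasure Fails]\label{ex-fail}
Let $G$ be the binary Markov chain that changes symbol with probability $1/4$. Its inverse changes symbol with probability $3/4$. For $m=2$, the inversion of~\cite{CL} keeps each symbol independently with probability $1/2$, and complements it. Symbols of $G$ at distance $j$ have correlation $2^{-j}$, so consecutive output symbols have correlation $\sum_{j\ge1}2^{-j}2^{-j}=1/3$. The output therefore changes symbol with probability $1/3$, instead of $3/4$.
\end{example}

Bernoulli factories~\cite{KO} transform independent samples exactly. Universal simulation~\cite{MMSW} reproduces a Markov source of unknown order, and sample amplification~\cite{AGHSV} enlarges an independent sample. Both use resampling given sufficient statistics, as we do.

Several of our tools are classical. Identification of finite-state sources goes back to Rudich~\cite{Ru} and Kieffer~\cite{Ki}, and Lemma~\ref{lem-id} is a version suited to our needs. Lemma~\ref{lem-conv} is an instance of Le Cam's comparison of experiments~\cite{LY}, using the smoothing and rounding of Carter~\cite{Ca}. The converse adapts Le Cam's Bayesian argument that superefficiency is confined to null sets~\cite{LC}. The impossibility proof uses sources that imitate a mixture for a long time, as does Ryabko's proof that no test consistently discriminates between $B$-processes~\cite{Ry}. Our contribution is the three propositions, which to our knowledge have no earlier counterpart.

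\subsection{Limitations \& Assumptions}

As in~\cite{CL}, the inputs are independent, their generators have finitely many states and positive symbol probabilities, and private randomness is allowed. Unlike the circuit of~\cite{CL}, our algorithm builds models internally and does not work by erasure alone. The results are asymptotic. We have not optimized the error exponents, and make no claim about short records.

\section{Probabilistic Automata \& Their Realizations}\label{sec-pfsa}

\begin{notn}
The alphabet is $\Sigma=\{\sigma_1,\dots,\sigma_m\}$ with $m\ge2$, and $\U$ is the uniform distribution on it. For a law $\mu$ on infinite streams, $\mu(x)$ is the probability of beginning with the word $x$, and $\mu(\cdot\,|x)$ is the law conditioned on that event. We write $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$. For vectors and matrices, $|\cdot|$ is the Euclidean or operator norm. Constants $c,C>0$, and those in $O(\cdot)$, may depend on the sources and on the operation being performed.
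\end{notn}

\begin{defn}[PFSA]
A PFSA $G=(Q,\delta,\pi)$ consists of a finite state set $Q$, a map $\delta:Q\times\Sigma\to Q$ with strongly connected graph, and strictly positive probability vectors $\pi(q,\cdot)$ on $\Sigma$, called rows. In state $q$ it emits $\sigma$ with probability $\pi(q,\sigma)$ and moves to $\delta(q,\sigma)$. Its stationary distribution is $\wp$. It is \emph{minimal} if distinct initial states generate distinct laws. The one-state PFSA with row $\U$, and its law, are denoted by $W$.
\end{defn}

Merging states that generate the same law makes any PFSA minimal. We often use the \emph{list representation} of a run~\cite{Bi}. Each state $q$ has its own independent list of i.i.d.\ symbols with law $\pi(q,\cdot)$, and each visit to $q$ emits the next unused entry.

\begin{defn}[Canonical Form]
Given a numbering of the states of a minimal PFSA, its \emph{table} lists all values $\delta(q,\sigma)$, and then all values $\pi(q,\sigma)$ row by row. The \emph{canonical form} of a PFSA is its minimal version, numbered so that the table is lexicographically least.
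\end{defn}

This numbering is unique. Two numberings with the same table would match distinct states that generate the same law.

\subsection{Eventual Realizations}

Let $d_t(\mu,\nu)$ be the total variation distance between $\mu$ and $\nu$ after the first $t$ symbols are deleted.

\begin{defn}[Eventual Realization]
Let $K$ be the law of a PFSA started at a fixed state. A random stream $Y$ is an eventual realization of $K$ if it is almost surely infinite and $d_t(\mathrm{law}(Y),K)\to0$.
\end{defn}

Thus $Y$ can be coupled to a true sample path so that, except with probability $d_t$, they agree at \emph{every} position after $t$.

\begin{lem}[Loss of Memory]\label{lem-tail}
(1) For every word $y$ and $t\ge|y|$, we have $d_t(K(\cdot\,|y),K)\le Ce^{-c(t-|y|)}$.

(2) An eventual realization of $K$ remains one after conditioning on any event of positive probability.
\end{lem}
\begin{IEEEproof}
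(1) All states reached by words of length $|y|$ lie in one cyclic class of the state chain. The claim follows from geometric convergence of finite irreducible chains.

(2) Reverse martingale convergence, applied to $d\mu/d(\mu+\nu)$, shows that $\lim_t d_t(\mu,\nu)$ is the total variation distance on the tail $\sigma$-field. So an infinite stream is an eventual realization exactly when its law agrees with $K$ on tail events. By (1), every tail event is independent of every cylinder under $K$, and hence has probability $0$ or $1$. Such probabilities are unchanged by conditioning.
\end{IEEEproof}

\subsection{Identifying the Hidden Model}

A \emph{closed class} is a strongly connected set of states that no transition leaves.

\begin{lem}[Frequencies]\label{lem-freq}
Run an automaton with positive rows, not necessarily strongly connected, for $n$ steps from any state. With probability at least $1-Ce^{-cn^{1/3}}$, it ends in a closed class $E$, and the frequency of every state--symbol pair is within $n^{-1/3}$ of its stationary probability for $E$.
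\end{lem}
\begin{IEEEproof}
A closed class is entered by time $\sqrt n$, except with probability $Ce^{-c\sqrt n}$. Within it, the state--symbol pairs form a finite irreducible chain. Solving the Poisson equation writes each centered count as a martingale with bounded increments, plus $O(1)$. Apply Azuma's inequality at deviation $n^{2/3}/2$.
\end{IEEEproof}

The procedure \textsc{Identify} acts on a word $x$ of length $n$ as follows.
\begin{enumerate}
\item A \emph{candidate} $\Gamma$ is any transition map on $j\le1+\sqrt{\ln n}$ states, with an initial state. Run each candidate on $x$. Let $\widehat P_\Gamma(x)$ be the maximum likelihood, attained by its empirical rows.
\item Select a candidate minimizing $-\ln\widehat P_\Gamma(x)+j\sqrt n$.
\item Scan the empirical tables of its $j!$ numberings entry by entry. At each entry, discard the numberings whose value exceeds the least surviving value by more than $n^{-1/4}$. Return the first surviving table, and the state reached at the end of $x$.
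\end{enumerate}
Here and below, an empirical row with no observations is set to $\U$.

\begin{lem}[Identification]\label{lem-id}
Let $x$ be generated by a PFSA $G$ from any state. With probability at least $1-Ce^{-cn^{1/3}}$, \textsc{Identify} returns the numbered graph of the canonical form of $G$, its current state, and its rows to within $Cn^{-1/3}$.
\end{lem}
\begin{IEEEproof}
Assume that $G$ is minimal with $N$ states, and that $n$ is large. Then the true graph and initial state form a candidate. Its maximum likelihood is at least the true probability $P(x)$.

If a candidate $\Gamma$ with $j>N$ is selected, then $P(x)\le e^{-\sqrt n}\widehat P_\Gamma(x)$. Words with the same table of counts have the same empirical rows, so together they contribute at most $1$ to $\sum_x\widehat P_\Gamma(x)$. This sum is therefore at most $(n+1)^{jm}$. There are $j^{jm+1}$ candidates with $j$ states. Hence some $j>N$ is selected with probability at most $\exp(-\sqrt n+O((\ln n)^{3/2}))$.

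There are finitely many candidates with $j\le N$. For each, apply Lemma~\ref{lem-freq} to the pair $(q,s)$ of true state and candidate state. If the pair ends in the closed class $E$, then
\[
-n^{-1}\ln\widehat P_\Gamma(x)=H_E(\sigma|s)+o(1),
\]
where $H_E$ is conditional entropy under the stationary law for $E$. The $q$-marginal of this law is $\wp$, so
\[
H_E(\sigma|s)\ge H_E(\sigma|q,s)=\sum_q\wp(q)H(\pi(q,\cdot)).
\]
Equality holds exactly when $\pi(q,\cdot)$ is a function of $s$ on $E$. It holds for the true candidate. There are only finitely many possible gaps and the penalties are $o(n)$, so equality holds for the selected candidate too.

Suppose that $(q,s)$ and $(q',s)$ lie in its class $E$. Since $E$ is closed, $\delta(q,y)$ and $\delta(q',y)$ have equal rows for every word $y$. Minimality gives $q=q'$. So $E$ is the graph of a map from a set of candidate states onto $Q$. As $j\le N$, this map is a bijection on all candidate states, and it respects transitions because $E$ is closed. The final pair lies in $E$, so the current state is correct. Lemma~\ref{lem-freq} gives the accuracy of the rows.

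Finally, estimates of equal table entries differ by $O(n^{-1/3})$, while unequal entries have a fixed gap. Step 3 therefore makes the true lexicographic comparisons.
\end{IEEEproof}

\begin{rem}\label{rem-unique}
The returned table converges in probability to the canonical one. So two PFSAs that generate the same law, from any initial distributions, have the same canonical form.
\end{rem}

\section{Algebra \& Information on PFSA Space}\label{sec-alg}

Fix non-zero reals $a_1,\dots,a_r$. The choices $(-1)$, $(1,1)$ and $(1,-1)$ give inversion, summation and smashing.

\begin{defn}[Combination of PFSAs]\label{def-comb}
Let $G_i=(Q_i,\delta_i,\pi_i)$ be in canonical form. Let $\delta$ act coordinatewise on $Q_1\times\dots\times Q_r$, and give the state $u=(u_1,\dots,u_r)$ the row
\begin{equation}\label{eq-law}
\pi_K(u,\sigma)=\frac{\prod_i\pi_i(u_i,\sigma)^{a_i}}{\sum_{\sigma'}\prod_i\pi_i(u_i,\sigma')^{a_i}}.
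\end{equation}
Let $u^\circ$ be the lexicographically first state that lies in a closed class, and let $R$ be that class. Then $K=\sum_ia_iG_i$ is the PFSA on $R$, started at $u^\circ$. We also write $K$ for its law, and $\rho$ for its stationary distribution.
\end{defn}

\begin{rem}
Eq.~\eqref{eq-law} is the group law of~\cite{CWR,CL}, where initial states are marked. A stream need not reveal its initial state, so some choice of marking is needed. If all but at most one of the $G_i$ have a synchronizing word, the closed class is unique. Indeed, every closed class projects onto the remaining factor, so applying a common synchronizing word shows that any two closed classes meet. In general, Propositions~\ref{prop-main} and~\ref{prop-opt} hold with the same proofs for any rule that picks $u^\circ$ in a closed class from the numbered graphs.
\end{rem}

\begin{defn}[Optimal Efficiency]\label{def-beta}
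For a real array $h=(h_i(q,\sigma))$, let
\begin{align*}
I(h)&=\sum_{i}\sum_{q\in Q_i}\wp_i(q)\Var_{\pi_i(q,\cdot)}\big[h_i(q,\cdot)\big],\\
J(h)&=\sum_{u\in R}\rho(u)\Var_{\pi_K(u,\cdot)}\Big[\sum_ia_ih_i(u_i,\cdot)\Big].
\end{align*}
We define $\bs=\min\{I(h)/J(h):J(h)>0\}$.
\end{defn}

These forms are the Fisher informations per time step of the inputs and of the output. We need an equivalent description by covariances.

\begin{notn}
Hold the graphs and $R$ fixed. Represent each row by its first $m-1$ entries $p$, and put $\Lambda(p)=\diag(p)-pp^\top$. Index input states by $v=(i,q)$, with $\wp_v=\wp_i(q)$. The input rows form a vector $\theta=(\theta_v)$ in a product $\Omega$ of open simplices. Eq.~\eqref{eq-law} gives the output rows $f(\theta)=(f_u(\theta))_{u\in R}$. Let $D$ be the Jacobian of $f$, and define the block diagonal matrices
\[
S=\diag_v\frac{\Lambda(\theta_v)}{\wp_v},\qquad
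T=\diag_u\frac{\Lambda(f_u(\theta))}{\rho(u)}.
\]
\end{notn}

\begin{lem}[Covariance Form]\label{lem-cov}
We have
\[
\bs=|T^{-1/2}DS^{1/2}|^{-2}=\max\{b:\ b\,DSD^\top\preceq T\}.
\]
This quantity is positive, finite and locally Lipschitz in $\theta$.
\end{lem}
\begin{IEEEproof}
Adding constants, assume $h_i(q,\sigma_m)=0$. Multiply each input row by $e^{\epsilon h_i(q,\cdot)}$ and normalize. A row $p$ tilted in this way by $g$ has velocity $\dot p=\Lambda(p)g$ at $\epsilon=0$, and $\dot p^\top\Lambda(p)^{-1}\dot p=\Var_p g$. So the velocity $x$ of $\theta$ ranges over all vectors, and $I(h)=x^\top S^{-1}x$.

By Eq.~\eqref{eq-law}, the output row $u$ is tilted by $\sum_ia_ih_i(u_i,\cdot)$. Hence $J(h)=(Dx)^\top T^{-1}Dx$, which gives the first equality. The second holds because transposition preserves the norm. Tilting a single input row shows that $D\ne0$. Finally, $D$, $S$ and $T$ are smooth in $\theta$, and $S$ and $T$ are positive definite.
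\end{IEEEproof}

\section{Correctness of the Stream Operations}\label{sec-corr}

A \emph{stream algorithm} has $r$ input streams and private randomness. After reading $n$ symbols of each input it has written a finite word, of length $\ell(n)$. This word is a measurable function of those symbols and the randomness, and later words extend earlier ones. The \emph{efficiency} is $\liminf_n\ell(n)/n$.

\subsection{Sample Conversion}

Given sample sizes $n_v$ and requested sizes $t_u$, put
\begin{gather*}
S'(\theta)=\diag_v\frac{\Lambda(\theta_v)}{n_v},\qquad
T'(\theta)=\diag_u\frac{\Lambda(f_u(\theta))}{t_u},\\
V(\theta)=T'(\theta)-D(\theta)S'(\theta)D(\theta)^\top .
\end{gather*}
The matrix $V$ is the missing noise of Section~\ref{sec-key}. The \emph{smoothed frequency} of a sample is obtained by counting the first $m-1$ symbols, adding an independent uniform variable on $(-\frac12,\frac12)$ to each count, and dividing by the sample size.

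The procedure \textsc{Convert} receives $n_v$ symbols for each $v$.
\begin{enumerate}
\item Form the vector $\tilde\theta$ of their smoothed frequencies.
\item Draw $z$ from the Gaussian law $\N(f(\tilde\theta),V(\tilde\theta))$.
\item For each $u$, round $t_uz_u$ to the nearest integer vector. Return a uniformly ordered list of length $t_u$ with these counts of $\sigma_1,\dots,\sigma_{m-1}$, the other entries being $\sigma_m$.
\end{enumerate}
It fails if $\tilde\theta\notin\Omega$, if $V(\tilde\theta)$ is not positive definite, or if one of the $m$ counts of some list is negative.

We use the following result of Ouimet~\cite[Lemma 3.1]{Ou}, which refines~\cite{Ca}. \emph{For a fixed positive row $p$, the smoothed frequency of $n$ independent symbols with law $p$ is within $O(n^{-1/2})$ of $\N(p,\Lambda(p)/n)$ in total variation.}

\begin{lem}[Sample Conversion]\label{lem-conv}
Fix $\theta\in\Omega$ and $b\ge1$. Let $L\ge1$ and $0<\kappa\le1$. Suppose that all $n_v,t_u$ lie in $[L/b,bL]$, and that $V(\theta)\succeq\frac{\kappa}{bL}\mathbb I$. Give \textsc{Convert} independent i.i.d.\ samples with laws $\theta_v$. Then its output is within $C/(\kappa\sqrt L)$, in total variation, of independent i.i.d.\ lists with laws $f_u(\theta)$. The constant does not depend on $L$, $\kappa$ or the sizes.
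\end{lem}
\begin{IEEEproof}
At a cost of $O(L^{-1/2})$, replace $\tilde\theta$ by $\theta+e$, where $e\sim\N(0,S'(\theta))$. Note that $\E|e|^2=O(1/L)$. Write $V=V(\theta)$ and $D=D(\theta)$.

Suppose that $|e|\le c\kappa$, with $c$ small. Then $\tilde\theta$ lies in a fixed compact ball in $\Omega$, and $|V(\tilde\theta)-V|\le C|e|/L$. Hence
\[
\Delta=V^{-1/2}V(\tilde\theta)V^{-1/2}-\mathbb I
\]
satisfies $|\Delta|\le C|e|/\kappa\le1/2$. By Taylor's theorem, the vector $\xi=V^{-1/2}(f(\tilde\theta)-f(\theta)-De)$ satisfies $|\xi|\le C\sqrt{L/\kappa}\,|e|^2$.

The relative entropy of $\N(f(\tilde\theta),V(\tilde\theta))$ with respect to $\N(f(\theta)+De,V)$ is
\[
\tfrac12\big(\operatorname{tr}\Delta-\ln\det(\mathbb I+\Delta)+|\xi|^2\big)\le C(|\Delta|^2+|\xi|^2).
\]
By Pinsker's inequality, their total variation distance is at most
\[
C\big(|e|/\kappa+\sqrt{L/\kappa}\,|e|^2\big).
\]
After enlarging $C$, this bound exceeds $1$ when $|e|>c\kappa$. It then holds for every $e$, including those for which the procedure fails. Its expectation is $O(1/(\kappa\sqrt L))$.

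Averaging $\N(f(\theta)+De,V)$ over $e$ gives exactly $\N(f(\theta),T'(\theta))$. This law is within $O(L^{-1/2})$ of the smoothed frequencies of the desired lists. Rounding undoes the smoothing, and an i.i.d.\ list is uniformly ordered given its counts. The claim follows.
\end{IEEEproof}

\subsection{Inversion, Summation \& Smashing}

\begin{table}[t]
\caption{Epoch $k=4,5,\dots$ of the Universal Algorithm}\label{tab-alg}
\small
\begin{tabular}{@{}r p{2.95in}@{}}\hline
& Put $\kappa=1/k$ and $L=k^7$.\\[2pt]
1 & Read a pilot of $k^6$ symbols from each input and apply \textsc{Identify}. From the returned tables compute $R$, $u^\circ$, and the values $\hat\wp,\hat\rho,\hat\beta$ of $\wp,\rho,\bs$.\\[2pt]
2 & Read $L$ more symbols from each input, tracking its state. Keep the first $n_v=\lfloor(1-\kappa)\hat\wp_vL\rfloor$ symbols emitted from each state $v$.\\[2pt]
3 & Apply \textsc{Convert} with $t_u=\lfloor(1-2\kappa)\hat\beta\hat\rho(u)L\rfloor$.\\[2pt]
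4 & Let $y$ be all the output so far. Starting at $\delta(u^\circ,y)$, walk on $R$ for $M=\lfloor(1-3\kappa)\hat\beta L\rfloor$ steps, using at each state the next entry of its list. Append these $M$ symbols to the output.\\[2pt]
& The epoch writes nothing if a returned table is not a PFSA, if $\hat\beta>k$, or if any step cannot be completed. It always consumes $k^6+k^7$ symbols of each input.\\\hline
\end{tabular}
\end{table}

The full algorithm is given in Table~\ref{tab-alg}. It depends only on $\Sigma$ and on the coefficients $a_i$.

\begin{prop}[Universal Stream Operations]\label{prop-main}
Let the inputs be generated independently by arbitrary PFSAs $G_1,\dots,G_r$, from arbitrary initial states, and let $K=\sum_ia_iG_i$. Then the output $Y$ of Table~\ref{tab-alg} has the following properties.
\begin{enumerate}
\item Almost surely, $\ell(n)=\bs n+O(n^{7/8})$.
\item The law of $Y$ is absolutely continuous with respect to $K$.
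\item $Y$ is an eventual realization of $K$, and
\[
d_t(\mathrm{law}(Y),K)=O(t^{-1/6}).
\]
\end{enumerate}
\end{prop}
\begin{IEEEproof}
We first analyze a single epoch with $k$ large. Call its pilot \emph{good} if the conclusion of Lemma~\ref{lem-id} holds for every input. Given any past, this has probability at least $1-Ce^{-ck^2}$. Condition on the history up to the end of a good pilot, including the hidden states. All bounds below are uniform in this history.

The graphs, the current input states, $R$ and $u^\circ$ are now correct, and the rows have error $O(\kappa^2)$. By smoothness and Lemma~\ref{lem-cov},
\begin{align}
n_v&=(1-\kappa+O(\kappa^2))\,\wp_vL,\notag\\
t_u&=(1-2\kappa+O(\kappa^2))\,\bs\rho(u)L,\label{eq-sizes}\\
M&=(1-3\kappa+O(\kappa^2))\,\bs L.\notag
\end{align}
Since $\bs DSD^\top\preceq T$, at the true parameter we have
\begin{align*}
\bs L\,V&\succeq(1+2\kappa-C\kappa^2)T-(1+\kappa+C\kappa^2)\bs DSD^\top\\
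&\succeq\tfrac12\kappa T.
\end{align*}
Thus Lemma~\ref{lem-conv} applies, with $b$ independent of $k$.

Generate the future inputs by the list representation. By Lemma~\ref{lem-freq}, each $v$ is visited at least $\wp_vL-O(L^{2/3})\ge n_v$ times in Step 2, except with probability $Ce^{-ck^2}$. Outside that event, the kept symbols are the first $n_v$ entries of the input lists. So the result of Step 3 differs from independent i.i.d.\ lists with laws $\pi_K(u,\cdot)$ by at most
\[
C/(\kappa\sqrt L)+Ce^{-ck^2}=O(k^{-5/2})
\]
in total variation.

With such ideal lists, extended to infinite length, Step 4 is an exact run of $K$ from $\delta(u^\circ,y)$. By Lemma~\ref{lem-freq}, this run visits each $u$ at most $\rho(u)M+O(L^{2/3})\le t_u$ times, except with probability $Ce^{-ck^2}$. We conclude:

\smallskip
$(\ast)$ \emph{After a good pilot, the block written is within $O(k^{-5/2})$, in total variation, of the $M$ symbols that follow $y$ under $K(\cdot\,|y)$.}
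\smallskip

This holds for every $y$, even one produced by erroneous epochs, since $K$ gives every word positive probability.

(1) By $(\ast)$ and the Borel--Cantelli lemma, almost surely all but finitely many epochs have a good pilot and write $M$ symbols. The first $k$ epochs consume $k^8/8+O(k^7)$ symbols of each input. By Eq.~\eqref{eq-sizes}, they write $\bs k^8/8+O(k^7)$ symbols. A single epoch consumes $O(k^7)$ symbols, so (1) follows.

(2) Let $Y^{(k)}$ be the word written before epoch $k$, and put
\[
\nu_k(A)=\E\,K(A\,|\,Y^{(k)}).
\]
Extending $y$ by $M$ symbols drawn exactly from $K(\cdot\,|y)$ preserves $K(A|y)$ in expectation. As $0\le K(A|y)\le1$, claim $(\ast)$ and the bound on bad pilots give $\|\nu_{k+1}-\nu_k\|=O(k^{-5/2})$. So $\nu_k$ converges in total variation. Since $|Y^{(k)}|\to\infty$, the limit agrees with the law of $Y$ on cylinders. Therefore
\begin{equation}\label{eq-nu}
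\|\mathrm{law}(Y)-\nu_k\|=O(k^{-3/2}).
\end{equation}
Each $\nu_k$ is absolutely continuous with respect to $K$, and hence so is the limit.

(3) Epoch $j$ never writes more than $j^8$ symbols, so $|Y^{(k)}|\le k^9$. By Eq.~\eqref{eq-nu} and Lemma~\ref{lem-tail}, for $t\ge k^9$ we have
\[
d_t(\mathrm{law}(Y),K)\le Ck^{-3/2}+Ce^{-c(t-k^9)}.
\]
Take $k=\lfloor(t/2)^{1/9}\rfloor$.
\end{IEEEproof}

\begin{rem}[Complexity]
Count real operations and uniform or Gaussian draws at unit cost. A pilot has $k^{o(1)}$ candidates, so Step 1 costs $k^{6+o(1)}=o(L)$. The state $\delta(u^\circ,y)$ needs recomputing only when the identified graphs change, which almost surely happens finitely often. The running time is therefore almost surely $O(n)$.
\end{rem}

\subsection{Recovering the Distance Between Generators}

For a word $s$, let $\phi^s(x)$ be the empirical distribution of the symbol following $x$ in $s$. The deviation of $s$ from FWN is measured in~\cite{CL} by
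\[
\zeta(s)=\frac{m-1}{m}\sum_{x\in\Sigma^\star}\frac{\|\phi^s(x)-\U\|_\infty}{m^{2|x|}}.
\]
Replacing $\phi^s$ by the conditional probabilities of the stationary process of $K$ gives the distance $\Theta(K,W)$.

\begin{cor}[Information Annihilation]\label{cor-ann}
Almost surely, $\zeta(Y_1\cdots Y_t)\to\Theta(K,W)$. For $K=G_1-G_2$, the limit is zero if and only if $G_1$ and $G_2$ generate the same stationary process. In that case $Y$ is an eventual realization of $W$.
\end{cor}
\begin{IEEEproof}
Under $K$, word frequencies converge almost surely to their stationary values. By absolute continuity, the same is true of $Y$. Dominated convergence gives the limit.

If the processes agree, so do their canonical forms (Remark~\ref{rem-unique}). Then $u^\circ=(1,1)$, the class $R$ is the diagonal, and all rows of $K$ are uniform.

Conversely, let $\Theta(K,W)=0$. Then the stationary law of $K$ is $W$, so all rows of $K$ are uniform by Remark~\ref{rem-unique}. Thus $\pi_1(u_1,\cdot)=\pi_2(u_2,\cdot)$ on $R$. As $R$ is closed, $G_1$ and $G_2$ generate the same law from the two coordinates of $u^\circ$. They therefore have the same canonical form.
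\end{IEEEproof}

\section{Optimal Annihilation Efficiency}\label{sec-opt}

\subsection{The Matching Upper Bound}

Fix strongly connected input graphs and initial states, and allow the algorithm to know them. For $\theta\in\Omega$, let $K_\theta$ and $\bs(\theta)$ be given by Definitions~\ref{def-comb} and~\ref{def-beta}.

\begin{prop}[Optimality]\label{prop-opt}
Suppose that a stream algorithm produces an eventual realization of $K_\theta$ for every $\theta$ in a Borel set $\Omega_0\subseteq\Omega$. Then, for Lebesgue almost every $\theta\in\Omega_0$,
\[
\liminf_{n\to\infty}\ell(n)/n\le\bs(\theta)\quad\text{almost surely}.
\]
\end{prop}
\begin{IEEEproof}
We show that a faster output would determine $\theta$ more accurately than the inputs allow.

\emph{Step 1: Localization.} Call $\theta$ \emph{generic} if the numbers $\pi_i(q,\sigma_1)$ are distinct within each input, and the numbers $\pi_K(u,\sigma_1)$ are distinct over the whole product. Each coincidence is the zero set of a real-analytic function, which is not identically zero because $a_i\ne0$. So the generic points form an open set of full measure.

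At a generic point, the $G_i$ and $K_\theta$ are minimal. The comparison of two numberings is decided either by the transitions, or by the first entry of the first row where they differ. Hence the canonical numberings, $R$ and $u^\circ$ are constant on any ball of generic points.

Draw $\theta$ uniformly from $\Omega$, and suppose that the proposition fails. Consider an outcome with $\theta\in\Omega_0$ generic and efficiency above $\bs(\theta)$. Choose a rational $b$ strictly between these two numbers. By Lemma~\ref{lem-cov}, there is a rational vector $w\neq0$ such that
\begin{equation}\label{eq-gap}
\gamma^2:=b\,w^\top DSD^\top w\ >\ w^\top Tw=:\tau^2 .
\end{equation}
This inequality persists on a rational ball $U$ of generic points containing $\theta$. There are countably many triples $(b,w,U)$. So we can fix one for which Eq.~\eqref{eq-gap} holds on $U$ and the event
\[
A=\{\theta\in U\cap\Omega_0,\ \liminf_n\ell(n)/n>b\}
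\]
has positive probability. Put $\psi(\theta)=w^\top f(\theta)$. For $x>0$, let $F(x)$ be the mass that $\N(0,x^2)$ gives to $[-1,1]$. The function $F$ is strictly decreasing.

\emph{Step 2: Accuracy of the output.} Define an estimate $\hat\psi_t$ from $t$ output symbols, with $j=\lfloor\sqrt t\rfloor$. Skip $j$ symbols, and apply \textsc{Identify} to the next $j$. If it returns the graph on $R$ in its canonical numbering, track the state up to position $t$, and let $\hat\psi_t$ be $w^\top$ times the vector of empirical rows. Otherwise let $\hat\psi_t=0$.

Fix $\theta\in U$ and consider a true path of $K_\theta$. Identification succeeds with probability tending to $1$. In the list representation, row $u$ is then estimated from the first $(\rho(u)+o(1))t$ entries of its list. The central limit theorem with random sample sizes (Anscombe's theorem; see also~\cite{Bi}) gives
\begin{equation}\label{eq-clt}
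\sqrt t\,(\hat\psi_t-\psi(\theta))\Rightarrow\N(0,\tau^2).
\end{equation}
The estimate ignores the first $j$ symbols, and $j\to\infty$. So Eq.~\eqref{eq-clt} holds for every eventual realization of $K_\theta$. By Lemma~\ref{lem-tail}(2), it holds for the output conditioned on $\theta$ and $A$, whenever $\PP(A|\theta)>0$.

Now take $t=\lfloor bn\rfloor$. Let $X_n=\hat\psi_t$ if $\ell(n)\ge t$, and $X_n=0$ otherwise. On $A$ we have $X_n=\hat\psi_t$ for all large $n$. Let $B_n$ be the event $|X_n-\psi(\theta)|\le t^{-1/2}$. Integrating over $\theta$ gives
\begin{equation}\label{eq-lower}
\PP(A\cap B_n)\to\E[\mathbf 1_AF(\tau)].
\end{equation}

\emph{Step 3: Accuracy allowed by the inputs.} Let $\F_n$ be generated by the first $n$ symbols of each input and all the private randomness. Then $X_n$ is $\F_n$-measurable. Given $\F_n$, the rows $\theta_v$ are independent Dirichlet vectors, with parameters equal to one plus the observed counts. Let $\bar\theta_n$ be their mean.

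Almost surely, the count of $\sigma$ at $v=(i,q)$ is $(\wp_v\pi_i(q,\sigma)+o(1))n$. Thus $\bar\theta_n\to\theta$. Write each Dirichlet vector as normalized independent Gamma variables. The central limit theorem then shows that the posterior, centered at $\bar\theta_n$ and scaled by $\sqrt n$, converges almost surely to $\N(0,S(\theta))$.

By the delta method, on $\{\theta\in U\}$ the posterior law of $\sqrt t\,(\psi-\psi(\bar\theta_n))$ converges to $\N(0,\gamma^2)$. Since $\gamma>0$, the distribution functions converge uniformly. Hence, almost surely on $\{\theta\in U\}$,
\[
Z_n:=\sup_z\PP\big(|\psi(\theta)-z|\le t^{-1/2}\,\big|\,\F_n\big)\to F(\gamma).
\]
As $\theta=\lim\bar\theta_n$, the event $A$ belongs to $\bigvee_n\F_n$ up to a null set. So $\PP(A|\F_n)\to\mathbf 1_A$ in $L^1$, and
\begin{align*}
\PP(A\cap B_n)&=\E[\PP(A|\F_n)\mathbf 1_{B_n}]+o(1)\\
&\le\E[\PP(A|\F_n)Z_n]+o(1)\\
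&=\E[\mathbf 1_AF(\gamma)]+o(1).
\end{align*}
Since $\gamma>\tau$ on $A$ and $\PP(A)>0$, this contradicts Eq.~\eqref{eq-lower}.
\end{IEEEproof}

\begin{rem}
The exceptional null set is needed: an algorithm built for one value of $\theta$ can simulate $K_\theta$ at any speed.
\end{rem}

\subsection{Comparison Against the Original Circuit}

\begin{cor}[Self-annihilation Efficiency]\label{cor-self}
Let $G_1=G_2=(Q,\delta,\pi)$ be minimal, and let $K=G_1-G_2$. Then
\begin{equation}\label{eq-self}
\bs=\frac12\min_{q\in Q}\frac{\wp(q)}{\rho(q)}\ \min_{g\ \mathrm{nonconstant}}\frac{\Var_{\pi(q,\cdot)}g}{\Var_{\U}g},
\end{equation}
where $\rho$ is the stationary distribution of the graph driven by FWN. For a memoryless source with row $p$,
\[
\bs\ge\frac m2\min_\sigma p_\sigma\ge\frac{m(m-1)^{m-1}}{2\,(m-1)!}\,\beta_{\rm CL}.
\]
For FWN, $\bs=1/2$.
\end{cor}
\begin{IEEEproof}
Here $R$ is the diagonal and the output rows are uniform. So $J$ depends only on the differences $g_q=h_1(q,\cdot)-h_2(q,\cdot)$. Given $g_q$, the two input variances at $q$ sum to at least $\frac12\Var_{\pi(q,\cdot)}g_q$, with equality when $h_1=-h_2$. The resulting ratio of sums is minimized by using a single state. This proves Eq.~\eqref{eq-self}.

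Next, $\Var_pg=\min_z\sum_\sigma p_\sigma(g(\sigma)-z)^2\ge m\,p_{\min}\Var_{\U}g$. The arithmetic--geometric mean inequality gives $\prod_\sigma p_\sigma\le p_{\min}(m-1)^{-(m-1)}$. Now compare with Eq.~\eqref{eq-old}.
\end{IEEEproof}

For memoryless sources, the gain is thus exponential in $m$. For FWN inputs the values are as follows.
\begin{center}\small
\begin{tabular}{c|ccccc}
$m$&2&3&4&8&16\\\hline
$\beta_{\rm CL}$&$0.25$&$0.074$&$0.023$&$3.0\cdot10^{-4}$&$7.1\cdot10^{-8}$\\
$\bs$&$0.5$&$0.5$&$0.5$&$0.5$&$0.5$
\end{tabular}
\end{center}

With memory, Eq.~\eqref{eq-old} can also be too optimistic. For the binary chain that changes symbol with probability $\epsilon$, it gives $1/4$, whereas $\bs=2\epsilon(1-\epsilon)$. Take $\epsilon$ small. By continuity and Proposition~\ref{prop-opt}, no algorithm produces eventual realizations at efficiency $1/4$ on a set of nearby pairs of positive measure.

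\section{Impossibility of Perfect Annihilation}\label{sec-nogo}

We now show that the transient in Proposition~\ref{prop-main} is unavoidable, however low the efficiency.

\begin{notn}
Fix $0<\eta<1/m$. Let $\mathcal S$ be the set of stationary laws with $\mu(x\sigma)\ge\eta\,\mu(x)$ for all $x$ and $\sigma$. Under convergence of word probabilities, it is compact, convex and metrizable. Let $\mathcal M\subset\mathcal S$ consist of the Markov laws of finite order, all of which are generated by PFSAs. For a stream algorithm $\A$ with two inputs, $\A(\mu,\nu)$ is the law of its output on independent inputs with laws $\mu$ and $\nu$.
\end{notn}

\begin{defn}[Discriminating Algorithm]
$\A$ is \emph{discriminating} if $\A(\mu,\nu)$ is singular with respect to $W$ for all distinct $\mu,\nu\in\mathcal M$.
\end{defn}

Any algorithm whose output has a positive limiting deviation $\zeta$ on distinct sources is discriminating. By Corollary~\ref{cor-ann}, this includes ours.

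\begin{prop}[No Perfect Annihilation]\label{prop-nogo}
Suppose that $\A$ almost surely writes an infinite stream on every pair from $\mathcal M$.
\begin{enumerate}
\item If $\A(\mu,\mu)=W$ for all $\mu\in\mathcal M$, then for all $\mu,\nu\in\mathcal M$,
\[
\A(\mu,\nu)+\A(\nu,\mu)=2W.
\]
In particular, $\zeta\to0$ almost surely on every such pair.
\item If $\A$ is discriminating, then for every $t$,
\[
\sup_{\mu\in\mathcal M}d_t(\A(\mu,\mu),W)=1.
\]
\item If $\A$ is discriminating, there is a dense $G_\delta$ set of ergodic $\mu\in\mathcal S$ for which the output on $(\mu,\mu)$ is not an eventual realization of $W$.
\end{enumerate}
\end{prop}
\begin{IEEEproof}
We start with three observations. First, $\A(\mu,\nu)$ is affine in each argument.

Second, let $\alpha_y(\mu)$ be the probability that the output on $(\mu,\mu)$ begins with $y$. The probability of having written $y$ after $n$ input symbols is a polynomial in the word probabilities of $\mu$. It increases to $\alpha_y(\mu)$, so $\alpha_y$ is lower semicontinuous.

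Third, $\mathcal M$ is dense in $\mathcal S$. Given $\lambda\in\mathcal S$, take the stationary chain of order $d$ with transitions $\lambda(x\sigma)/\lambda(x)$ for $|x|=d$. It belongs to $\mathcal M$, and agrees with $\lambda$ on words of length at most $d+1$.

(1) Let $\lambda=(\mu+\nu)/2$. Density and lower semicontinuity give $\alpha_y(\lambda)\le W(y)$ for every $y$. The output on $(\lambda,\lambda)$ is almost surely infinite, so both sides sum to $1$ over the words of each length. Hence $\A(\lambda,\lambda)=W$. Expanding,
\[
4W=W+\A(\mu,\nu)+\A(\nu,\mu)+W.
\]
In particular $\A(\mu,\nu)\le2W$, so the output has every almost sure property of FWN.

(2) Let $O_j$ be the set of $\mu\in\mathcal S$ for which some set $B$ of words of a common length satisfies
\[
\sum_{y\in B}W(y)<\frac1j,\qquad\sum_{y\in B}\alpha_y(\mu)>1-\frac1j.
\]
This set is open, by lower semicontinuity. We claim that it is dense.

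Every non-empty open subset of $\mathcal S$ contains a non-empty convex open subset. As $\mathcal S$ has no isolated points, the latter contains $2j$ distinct laws $\mu_1,\dots,\mu_{2j}\in\mathcal M$, and hence their average $\lambda$. Now
\[
\A(\lambda,\lambda)=(2j)^{-2}\sum_{i,i'}\A(\mu_i,\mu_{i'}).
\]
The terms with $i\ne i'$ are singular with respect to $W$. So $\A(\lambda,\lambda)$ gives mass at least $1-1/(2j)$ to a $W$-null set. Approximating that set by a finite union of cylinders, in the measure $\A(\lambda,\lambda)+W$, shows that $\lambda\in O_j$. This proves the claim.

Let $\mu\in O_j$, with witness $B$, and suppose that the output on $(\mu,\mu)$ is almost surely infinite. Consider the event that a stream can be made to begin with a word of $B$ by altering its first $t$ symbols. It depends only on the later symbols, and has $W$-probability at most $m^t/j$. Therefore
\begin{equation}\label{eq-far}
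d_t(\A(\mu,\mu),W)\ge1-(1+m^t)/j.
\end{equation}
Each $O_j$ meets the dense set $\mathcal M$, which proves (2).

(3) The ergodic laws form a $G_\delta$ subset of the stationary laws~\cite{Pa}, and they include $\mathcal M$. By Baire's theorem, the ergodic laws in $\bigcap_jO_j$ form a dense $G_\delta$ subset of $\mathcal S$. For such a law, either the output is finite with positive probability, or Eq.~\eqref{eq-far} gives $d_t=1$ for all $t$.
\end{IEEEproof}

\begin{rem}
The obstruction in (1) is the unknown length of the memory. If a bound $d$ on the Markov order is known, we can sort the input symbols into lists by their preceding context of length $d$, in the manner of Blum~\cite{Bl}. To emit a symbol in context $x$, draw one entry from the list of $G_1$ and $m-1$ from that of $G_2$. Repeat until all $m$ differ, as in~\cite{CL}, and write the first. The symbol $\sigma$ is written with probability proportional to $\pi_1(x,\sigma)/\pi_2(x,\sigma)$. Identical sources then give exact FWN from the first symbol.
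\end{rem}

\section{Conclusion}\label{sec-conc}

The group operations on probabilistic automata can be carried out on single sample paths, with no prior knowledge of the generators. The output becomes a true realization of the target after a transient, which no universal algorithm can remove. For almost all sources, the best possible efficiency is the Fisher information ratio $\bs$, and not knowing the hidden graphs costs nothing to first order. The result does not extend to all stationary ergodic sources. We leave open whether it extends to hidden Markov sources whose next state is not determined by the current state and the emitted symbol.

\end{document}
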